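\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}

\title[Avalanches in an Elephant-reinforced chain]
{A Phase Transition at $p=3/4$ for Avalanches in an Elephant-Reinforced Chain of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a half-infinite nearest-neighbour chain of spiking neurons in which an
Elephant rule with parameter $0<p<1$ decides, at each neuron, which inputs are
excitatory. The other inputs leave the potential unchanged, a spike uses up one
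unit of potential, and the memory, initially empty, evolves with the network.
Without memory the chain is critical. We prove that a finite stimulus almost
surely produces finitely many spikes if $p\leq3/4$. If $p>3/4$, then with
positive probability a single spike makes every neuron fire infinitely often.
On this event, the chain cut after $K$ neurons produces
$K^{(7-4p)/(4-4p)+o(1)}$ spikes, in probability. The same threshold holds for a
Galves--L\"ocherbach network with reset to zero in which neuron $i$ has $2^i$
replicas sharing one memory.
\end{abstract}

\maketitle

\section{Introduction}

A stimulus applied to a silent neuronal network sets off a cascade of spikes,
called an avalanche. Cortical avalanches resemble critical branching processes,
in which a spike causes one further spike on average and the activity
eventually stops \cite{BP}. We ask whether synaptic memory can destroy this
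stability when the memory has no preferred sign and its bias at every neuron
tends to zero. For a chain of neurons we show that it can, and we determine
exactly how strong the memory must be.

The memory is that of the Elephant Random Walk of Sch\"utz and Trimper
\cite{ST}, which repeats a uniformly chosen earlier step with probability $p$
and reverses it otherwise. The walk has zero speed for every $p<1$. Its
fluctuations have order $\sqrt n$ for $p<3/4$, order $\sqrt{n\log n}$ for
$p=3/4$, and order $n^{2p-1}$ for $p>3/4$ \cite{BB,Be,CGS}.

Papageorgiou \cite{P} attached such a walk to every neuron of an infinite
Galves--L\"ocherbach network \cite{GL}, its steps being the signs of the inputs
that the neuron receives. For the endogenous process, in which the memory
evolves with the potentials, he proved non-explosion and moment identities. His
long-time results concern a prescribed or frozen memory. Najman, Papageorgiou
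and da Silveira \cite{NPS} considered a finite network with an Elephant firing
threshold and observed numerically that the memory affects extinction. For
memoryless neurons, a transition between extinction and survival driven by the
leak rate was proved in \cite{FGGL}. These works do not decide whether the
transition of the walk at $p=3/4$ can govern the survival of a network.

We use the rule of \cite{P} on the chain $\N$, with excitatory amplitude one,
inhibitory amplitude zero and no leak. We change the reset: a spike subtracts
one unit from the potential instead of erasing it. This chain is the limit of
the replica networks of \cite{BT,P} after a finite stimulus, when the memory
common to the replicas of a neuron is allowed to evolve. Away from the end of
the chain a spike sends two inputs, and in the long run half of the inputs at
each neuron are excitatory. The long-run branching ratio is therefore one for
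every $p$.

Our first result, Theorem~\ref{thm:extinction}, states that for $0<p\leq3/4$
every finite stimulus almost surely produces a finite avalanche. The critical
value is included.

Our second result, Theorem~\ref{thm:ignition}, states that for $3/4<p<1$ every
nonzero finite stimulus ignites the chain with positive probability, in the
sense that all neurons fire infinitely often. This probability tends to one as
the stimulus at some neuron grows, and an avalanche that does not ignite is
finite. Theorem~\ref{thm:size} gives the size of the avalanche in the chain cut
after $K$ neurons. On the event of ignition its exponent is $(7-4p)/(4-4p)$,
which increases continuously from $4$ to infinity.

Finally, Theorem~\ref{thm:replica} transfers the threshold $3/4$ to replica
networks with shared memory and with the usual reset to zero.

The following heuristic explains the threshold. Let $H=\max\{1/2,2p-1\}$. The
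number $u(x)$ of spikes at $x$ roughly satisfies $u''=u^H\dot B$, where $\dot B$
is a white noise in space. A change of time turns $u^{2H+1}$ into an integrated
Brownian motion, which stays positive up to time $t$ with probability of order
$t^{-1/4}$ \cite{McK,Si}. A given point can thus be the edge of an avalanche of
length $n$ with probability about
\[
n^{-(2H+1)/(4-4H)}.
\]
For $p\leq3/4$ the exponent is one, these probabilities are not summable, and
the avalanche finds a place to stop. For $p>3/4$ they are summable.

The proofs draw on several earlier ideas. The least action principle is that of
abelian networks \cite{FLP,BL}. Hoffman, Johnson and Junge \cite{HJJ} construct
stable functions site by site for activated random walk, where infinite
avalanches occur above the critical density \cite{FHJ}. Spatial Markov chains
built from an urn at each site appear in the work of T\'oth \cite{To}. For
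$p=1/2$ our chain is a discrete relative of the Brownian force model
\cite{TLW}; correlated forces are discussed in the physics review \cite{Wi}. The
harmonic function of killed integrated Brownian motion is due to Groeneboom,
Jongbloed and Wellner \cite{GJW}, and was applied to random walks by Denisov and
Wachtel \cite{DW}. The main additional difficulty here is that $u(x)$ depends on
the signs on both sides of $x$, so it cannot be explored as a Markov chain. We
overcome this by a pathwise comparison with a chain driven by the almost sure
limits of the Elephant walks.

Section~\ref{sec:model} defines the chain and Section~\ref{sec:lyapunov} proves
two exit-time estimates. Extinction is treated in
Section~\ref{sec:extinction}, ignition in Section~\ref{sec:ignition}, finite
chains in Section~\ref{sec:size}, and replica networks in
Section~\ref{sec:replica}.

\begin{remark}
All results concern the endogenous process on $\N$, with empty initial memory
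and no spontaneous firing. We do not claim ignition for a chain with reset to
zero and only one copy of each neuron. We also do not decide extinction on the
two-sided chain $\mathbb Z$.
\end{remark}

\section{The Elephant-reinforced chain}\label{sec:model}

Throughout, $\N=\{1,2,\dots\}$, $0<p<1$ and $\alpha=2p-1$. The positive
constants $c,C$ may change from line to line. They may depend on $p$ and on
auxiliary exponents once these are fixed. We write $f\asymp g$ if
$cg\leq f\leq Cg$.

Neuron $i\in\N$ has a potential $X_t^i\in\N_0$, a number $N_t^i$ of inputs
received, and a sum $S_t^i$ of their signs. It spikes at rate $X_t^i$. At a
spike, $X^i$ decreases by one and each neighbour $j\in\{i-1,i+1\}\cap\N$
receives an input. Independently for the two neighbours, this input has sign
$+1$ with probability
\begin{equation}\label{eq:rule}
\frac12+\frac{\alpha S^j}{2N^j}\qquad
\Bigl(\text{with probability }\frac12\text{ if }N^j=0\Bigr),
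\end{equation}
and sign $-1$ otherwise. The pair $(N^j,S^j)$ is updated, and $X^j$ increases by
one if the sign is $+1$.

Initially $N_0=S_0=0$ and $X_0=m$. The \emph{stimulus} $m=(m_i)$ is nonzero and
finitely supported, and $\ell$ denotes the largest $i$ with $m_i>0$. The total
potential is dominated by a Yule process, so there is no explosion.

\subsection{The sign sequences}

The law \eqref{eq:rule} involves only the earlier signs at $j$. We may therefore
sample in advance independent Elephant walks $(S_j(n))_{n\geq0}$ with symmetric
first step, and use the $n$-th step of $S_j$ for the $n$-th input to $j$. Define
\[
F_j(n):=\frac{n+S_j(n)}2,\qquad G_j(k):=\max\{n:F_j(n)\leq k\}.
\]
Thus $F_j(n)$ counts the excitatory inputs among the first $n$. We omit $j$ when
discussing a single walk.

Let $\gamma_0=0$ and, for $n\geq1$,
\[
\gamma_n:=2^{-\alpha}\frac{\Gamma(n+\alpha)}{\Gamma(n)}
=(n/2)^\alpha\bigl(1+O(1/n)\bigr).
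\]
Set $M(0)=0$ and $M(n)=S(n)/\gamma_n$. Since
$\gamma_{n+1}/\gamma_n=1+\alpha/n$, this is a martingale, as in \cite{Be,CGS}.
Given the past, its $n$-th increment takes two values at distance $2/\gamma_n$.
Hoeffding's lemma gives, for $k\leq n$ and $t\in\mathbb R$,
\begin{equation}\label{eq:subg}
\E\bigl[e^{t(M(n)-M(k))}\,\big|\,S(0),\dots,S(k)\bigr]
\leq\exp\Bigl(\frac{t^2}2\sum_{k<j\leq n}\gamma_j^{-2}\Bigr).
\end{equation}
Hence, with $H=\max\{1/2,\alpha\}<1$,
\begin{equation}\label{eq:tail}
\PP(|S(n)|\geq t)\leq2\exp\Bigl(-\frac{ct^2}{n^{2H}\log(2n)}\Bigr).
\end{equation}
In particular, $F(n)/n\to1/2$ and $G(k)/k\to2$ almost surely. We put
$F(\infty)=\infty$.

If $p>3/4$, then $\sum_j\gamma_j^{-2}<\infty$. Thus $M(n)$ converges almost
surely and in $L^2$ to a centred variable $L$ with $\E L^2>0$, and
\eqref{eq:subg} holds for $n=\infty$ with $M(\infty)=L$. For $p\leq3/4$ we use
the following estimates instead.

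\begin{lemma}\label{lem:moments}
Let $p\leq3/4$ and $D(k)=G(k)-2k$. For all $q\geq1$ and $\epsilon>0$,
\[
\|D(k)\|_q=O(k^{1/2+\epsilon}),\quad
\E D(k)=O(k^{1/4+\epsilon}),\quad
\E D(k)^2=\E S(2k)^2+O(k^{3/4+\epsilon}).
\]
Moreover, $\E S(n)^2=n/(1-2\alpha)+O(n^{2\alpha})$ if $p<3/4$, and
$\E S(n)^2=n\sum_{j\leq n}1/j$ if $p=3/4$.
\end{lemma}

\begin{proof}
The last two formulas follow from
$\E S(n+1)^2=(1+2\alpha/n)\E S(n)^2+1$. In view of \eqref{eq:tail} and
$\E S(2k)=0$, it suffices to prove that, for $\epsilon<1/8$,
\[
\|D(k)+S(2k)\|_q=O(k^{1/4+\epsilon}).
\]
Call an event negligible if its probability decays faster than every power of
$k$. Outside a negligible event, $|S(n)|\leq n^{1/2+\epsilon}$ for all
$n\geq k$. Since $G(k)\geq k$ and $D(k)=-S(G(k))$, the time $G(k)$ then lies in
the window $|n-2k|\leq(3k)^{1/2+\epsilon}$.

In this window, $S$ is a martingale with bounded increments plus the drift
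$\sum\alpha S(n)/n=O(k^{2\epsilon})$. By Azuma's inequality, its oscillation is
$O(k^{1/4+\epsilon})$ outside a negligible event. Finally,
$\PP(G(k)\geq n)\leq\PP(S(n)\leq-n/3)$ for $n\geq3k$, so $\|G(k)\|_{2q}=O(k)$.
H\"older's inequality now controls the negligible events.
\end{proof}

\subsection{Least action}

Fix a length $K\in\N\cup\{\infty\}$, a boundary value $k\in\N_0$, and a finitely
supported $m$. A function $w:\N_0\to\N_0\cup\{\infty\}$ is \emph{stable} if
$w(0)\geq k$ and
\begin{equation}\label{eq:stable}
w(i)\geq m_i+F_i\bigl(w(i-1)+w(i+1)\bigr),\qquad1\leq i\leq K.
\end{equation}
Each $F_i$ is nondecreasing, so iteration from zero produces a least stable
function. It equals $k$ at $0$, vanishes beyond $K$, and satisfies
\eqref{eq:stable} with equality. We denote it by $u^K$ when $k=0$ and $m$ is the
stimulus, and by $w_k^K$ when $m=0$. We write $u=u^\infty$.

\begin{lemma}\label{lem:least}
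The following statements hold almost surely.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item In the chain with neurons $i\leq K$ only, neuron $i$ spikes exactly
$u^K(i)$ times.
\item For $K<\infty$ the least stable function is finite. As $K\to\infty$ it
increases to the least stable function for $K=\infty$, which is finite
everywhere or infinite everywhere on $\N$.
\item For $K<\infty$, the event that the least stable function equals a given
$f$ depends only on the first $f(i-1)+f(i+1)$ signs at each $i\leq K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_t(i)$ count the spikes of $i$ up to time $t$. Then
\[
X_t^i=m_i+F_i\bigl(n_t(i-1)+n_t(i+1)\bigr)-n_t(i).
\]
Suppose that $t$ is the first time at which some $n_t(i)$ exceeds $u^K(i)$. By
\eqref{eq:stable} we have $X_{t-}^i\leq0$, which is impossible. Conversely, a
neuron that spikes finitely often has potential zero after its last spike. Hence
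$n_\infty$ is stable, and (i) follows.

For $K<\infty$ and $A$ large, the function $k+Ai(K+1-i)$ on $[0,K+1]$ is stable,
because $F_i(n)/n\to1/2$. The increasing limit in (ii) is stable for $K=\infty$
and lies below every such function. An infinite value spreads to the neighbours
because $F_i(\infty)=\infty$.

The event in (iii) says that $f$ is stable and that no other function below $f$
is stable. This can be checked from the stated signs.
\end{proof}

\section{Lyapunov estimates for a second-order recursion}\label{sec:lyapunov}

Let $D_j$ be independent copies of a random function $D$, and consider
\begin{equation}\label{eq:rec}
z_{j+1}=2z_j-z_{j-1}+D_j(z_j),
\end{equation}
stopped at the first negative value. The pair $(z,v)=(z_j,z_j-z_{j-1})$ is a
Markov chain, with step $v'=v+D(z)$, $z'=z+v'$. Write
$\mathcal Lf(z,v)=\E f(z',v')-f(z,v)$. We need two cases, each with a scale
function $\psi$.

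\begin{enumerate}[label=\textnormal{(\Alph*)}]
\item Here $p\leq3/4$, $z$ is an integer, and $D(z)=G(z)-2z$. For $p<3/4$ put
$\psi(z)=z^2/(1-2\alpha)$. For $p=3/4$ put
$\psi(z)=z^2(\log(2z)+\gamma_{\mathrm E}-1/2)$, where $\gamma_{\mathrm E}$ is
Euler's constant.
\item Here $p>3/4$, $z$ is real, and $D(z)=-Lz^\alpha$. Put
$\psi(z)=\E[L^2]z^{2\alpha+1}/(2\alpha+1)$.
\end{enumerate}

Fix $z_*>0$ such that $\psi\geq2$ and $\psi'>0$ on $[z_*,\infty)$, and define
there
\[
s:=\psi',\qquad\tau:=\frac{\psi^{2/3}}s,\qquad
\xi:=\frac v{(6\psi)^{1/3}},\qquad\widehat D:=\frac{D(z)}{\psi^{1/3}}.
\]
For large $z$ we have $\psi\asymp zs$, $|s'|\leq Cs/z$ and
$\tau=z^{2(1-H)/3+o(1)}$. There is a $\delta\in(0,1)$ such that, for all
$q\geq1$ and $\epsilon>0$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
|\E\widehat D|+|\E\widehat D^2-\tau^{-1}|=O(\tau^{-1}\psi^{-\delta}),\\
\|\widehat D\|_q=O(\tau^{-1/2}\psi^\epsilon),\qquad
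\tau^{-1/2}=O(\psi^{-\delta}).
\end{gathered}
\end{equation}
This is immediate in case (B). In case (A) it follows from
Lemma~\ref{lem:moments}; the bound on the mean uses $1/4<1/3$.

In the variables $(\psi,v)$, we shall approximate $\mathcal L$ by $s\mathcal K$,
where
\[
\mathcal K:=v\,\partial_\psi+\tfrac12\partial_v^2
\]
is the generator of integrated Brownian motion. For a function $q$ of one
variable,
\begin{equation}\label{eq:K}
\mathcal K\bigl(\psi^bq(\xi)\bigr)=\tfrac12\,6^{-2/3}\psi^{b-2/3}\mathcal A_bq(\xi),
\qquad\mathcal A_bq:=q''-4\xi^2q'+12b\xi q.
\end{equation}
With $\Ai$ the Airy function, let
\[
g(\xi):=e^{2\xi^3/3}\bigl(\xi\Ai(\xi^2)-\Ai'(\xi^2)\bigr).
\]
The equation $\Ai''(x)=x\Ai(x)$ gives
\[
g'=e^{2\xi^3/3}\Ai(\xi^2)>0,\qquad g''=4\xi^2g'-2\xi g.
\]
Also $g(-\infty)=0$, and $\Ai(x)\asymp x^{-1/4}e^{-2x^{3/2}/3}$ for $x\geq1$.
Integrating $g'$, we find $g\asymp\xi^{1/2}$ for $\xi\geq1$ and
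$g\asymp|\xi|^{-5/2}e^{-4|\xi|^3/3}$ for $\xi\leq-1$. Consequently,
\begin{equation}\label{eq:g}
(g')^2\leq Cg,\qquad|g^{(j)}|\leq C(1+|\xi|)^{2j}g\quad(j\leq3).
\end{equation}
For $0<b<1/6$ and $\epsilon_0>0$, define
\[
h:=\psi^{1/6}g(\xi),\qquad
\chi:=h^{6b}+\epsilon_0\psi^b(1+\xi_+^4),\qquad
\widetilde h:=h\sqrt{\log(e+h)}.
\]
All three functions are set to zero for $z<z_*$. Up to a constant, $h$ is the
harmonic function of \cite{GJW}. Note that $\chi\asymp\psi^b(1+\xi_+^4)$.

\begin{lemma}\label{lem:cont}
If $\epsilon_0$ is small enough, then
\[
\mathcal Kh=0,\qquad\mathcal K\chi\leq-c\,\psi^{-2/3}\chi,\qquad
\mathcal K\widetilde h\leq\frac{C\psi^{-1/2}}{\sqrt{\log(e+h)}}.
\]
\end{lemma}

\begin{proof}
The first statement is $\mathcal A_{1/6}g=0$. Next,
\begin{align*}
\mathcal A_b(g^{6b})&=-6b(1-6b)g^{6b-2}(g')^2<0,\\
\mathcal A_b(1+\xi_+^4)&=12\xi_+^2+12b\xi-(16-12b)\xi_+^5.
\end{align*}
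The second expression is at most $-(1+\xi_+^4)$ outside a compact interval. On
that interval the first expression dominates when $\epsilon_0$ is small. By
\eqref{eq:K}, this proves the second statement.

Finally, let $\varphi(x)=x\sqrt{\log(e+x)}$. Then
$\mathcal K\widetilde h=\frac12\varphi''(h)(\partial_vh)^2$. We have
$x\varphi''(x)\leq C/\sqrt{\log(e+x)}$, and \eqref{eq:g} gives
$(\partial_vh)^2\leq C\psi^{-1/2}h$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\delta_0=\delta/20$ and $f\in\{h,\chi,\widetilde h\}$. As $z\to\infty$,
uniformly for $|\xi|\leq\psi^{\delta_0}$,
\[
\mathcal Lf=s\mathcal Kf+O\bigl(\tau^{-1}\psi^{1/6-\delta_0}\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:g} and the chain rule, for $i+j\leq3$,
\[
\psi^{i+j/3}|\partial_\psi^i\partial_v^jf|\leq C(1+|\xi|)^9f
\leq C(1+|\xi|)^{13}\psi^{1/6}\log\psi.
\]
This is $O(\psi^{1/6+14\delta_0})$ when $\xi=O(\psi^{\delta_0})$.

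Consider first the event $|\widehat D|\leq\tau^{-1/2}\psi^{\delta_0}$. Since
$\psi^{1/3}/z\asymp1/\tau$, we have $|z'-z|/z=O(\psi^{\delta_0}/\tau)=o(1)$.
Therefore
\[
\frac{\psi(z')-\psi(z)}{\psi(z)}=\frac{sv}\psi+O(\psi^{2\delta_0}\tau^{-3/2})
=O(\psi^{\delta_0}\tau^{-1}),
\]
and $\xi=O(\psi^{\delta_0})$ on the segment from $(\psi(z),v)$ to
$(\psi(z'),v')$. Taylor's formula gives
\[
f(z',v')-f(z,v)=sv\,\partial_\psi f+D\,\partial_vf+\tfrac12D^2\partial_v^2f
+O\bigl(\psi^{1/6+17\delta_0}\tau^{-3/2}\bigr).
\]
By \eqref{eq:hyp}, the complementary event has probability smaller than every
power of $1/z$. Since $f$ grows polynomially, H\"older's inequality shows that
this event contributes negligibly to each term. Taking expectations and using
\eqref{eq:hyp} proves the lemma.
\end{proof}

We now fix $b=1/6-\eta$ with $0<\eta<\delta_0$. In case (B) we have
$\psi^b\asymp\tau^\theta$, where
\[
\theta:=\frac{3b(2\alpha+1)}{2(1-\alpha)}.
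\]
As $\eta\to0$ this tends to $(2\alpha+1)/(4-4\alpha)$, which exceeds one because
$\alpha>1/2$. We take $\eta$ so small that $\theta>1$. In both cases the two
lemmas provide a $z_1\geq z_*$ such that
\begin{equation}\label{eq:drift}
\mathcal L\chi\leq-c\chi/\tau\qquad\text{on }\
\Omega_1:=\{z\geq z_1,\ |\xi|\leq\psi^{\delta_0}\}.
\end{equation}

\begin{proposition}\label{prop:A}
In case (A), start from $(z,v)=(z,1)$ with $z$ sufficiently large. Then the time
of the first negative value of \eqref{eq:rec} has infinite mean.
\end{proposition}

\begin{proof}
Let $\Omega=\{h>A\chi\}$, where $A\geq1$ is a large constant. On $\Omega$,
\[
\psi^\eta g(\xi)\geq cA(1+\xi_+^4).
\]
By the asymptotics of $g$, this forces $\psi^\eta\geq cA$,
$\xi_+^3\leq C\psi^\eta$ and $\xi_-^3\leq C\log\psi$. Hence, for $A$ large,
$\Omega\subset\Omega_1$ and $z$ is as large as we wish on $\Omega$. Since
$\eta<\delta_0$, Lemma~\ref{lem:taylor} and \eqref{eq:drift} give
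$\mathcal L(h-A\chi)\geq0$ on $\Omega$.

On $\Omega$ we also have $h\geq c\psi^b$, and in case (A)
\[
\tau^{-1}\psi^{1/6}=s\psi^{-1/2}\leq C\sqrt{\log\psi}.
\]
Lemmas~\ref{lem:cont} and~\ref{lem:taylor} therefore give
$\mathcal L\widetilde h\leq C$ on $\Omega$.

For $\epsilon>0$ put $\Phi_\epsilon=h-A\chi-\epsilon\widetilde h$. This function
is bounded above, is nonpositive outside $\Omega$, and satisfies
$\mathcal L\Phi_\epsilon\geq-C\epsilon$ on $\Omega$. For large $z$ the starting
point belongs to $\Omega$. If $T$ is the exit time from $\Omega$, optional
stopping gives
\[
\Phi_\epsilon(z,1)-C\epsilon\,\E(T\wedge n)\leq\PP(T>n)\sup\Phi_\epsilon.
\]
If $\E T<\infty$, we let $n\to\infty$ and then $\epsilon\to0$, and obtain
$(h-A\chi)(z,1)\leq0$. This contradicts $(z,1)\in\Omega$. Thus $\E T=\infty$,
and no negative value occurs before $T$.
\end{proof}

\begin{proposition}\label{prop:B}
In case (B), let $T$ be the exit time from $\Omega_1$. For every starting point
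$(z,v)\in\Omega_1$,
\[
\PP(T\geq n)\leq C(1+|\xi|)^4\bigl(\tau(z)/n\bigr)^\theta.
\]
\end{proposition}

\begin{proof}
We use the passage-time argument of \cite{AIM}. Since $\chi\geq c\tau^\theta$,
inequality \eqref{eq:drift} gives
$\mathcal L\chi\leq-c_1\chi^{1-1/\theta}$ on $\Omega_1$, for some $c_1>0$. For
$t\geq0$ the function $x\mapsto(x^{1/\theta}+t)^\theta$ is increasing and
concave. Moreover,
\[
(\chi-c_1\chi^{1-1/\theta})^{1/\theta}\leq\chi^{1/\theta}-c_1/\theta.
\]
Let $\chi_j$ be the value of $\chi$ after $j$ steps. By Jensen's inequality,
$(\chi_j^{1/\theta}+c_1j/\theta)^\theta$ stopped at $T$ is a supermartingale.
Hence $(c_1n/\theta)^\theta\,\PP(T\geq n)\leq\chi(z,v)$.
\end{proof}

\section{Extinction for \texorpdfstring{$p\leq3/4$}{p at most 3/4}}\label{sec:extinction}

We construct a finitely supported stable function from right to left. At each
site we take the largest value that stability allows, and we start again when
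this value is negative.

Accordingly, let $(x_n,y_n)$ be the following Markov chain on $\N_0^2$, started
at $(0,0)$. From $(x,y)$, using a fresh copy of $G$, it moves to $(y,G(y)-x)$ if
$G(y)\geq x$. Otherwise it moves to $(0,0)$, and we call this step a
\emph{restart}. Between restarts the chain follows \eqref{eq:rec} in case (A).

\begin{lemma}\label{lem:null}
Let $p\leq3/4$. Then $y_n\to\infty$ in probability, and
$\PP(y_n<(1-\epsilon)x_n)\to0$ for every $\epsilon\in(0,1)$.
\end{lemma}

\begin{proof}
Since $0<p<1$, the variable $G(k)$ takes every integer value at least $k$ with
positive probability. The choices $G(0)=1$ and $G(k)=2k$ for $k\geq1$ lead from
$(0,0)$ to any $(z-1,z)$ without a restart. By Proposition~\ref{prop:A}, the
time of the first restart has infinite mean.

The choices $G(k)=k$ generate the values $x,y,y-x,-x,-y$. They lead to a restart
from every nonzero state, and $(0,0)$ leads to $(0,1)$. The chain is thus
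irreducible on the states accessible from $(0,0)$, and an excursion from
$(0,0)$ ends in a restart with positive probability. If the chain were positive
recurrent, Wald's identity would give a finite mean for the first restart. So
it is not, and $\PP((x_n,y_n)=(x,y))\to0$ for every $(x,y)$.

It follows that $x_n+y_n\to\infty$ in probability. It also follows that, for
fixed $J$, the probability of a restart in steps $n+1,\dots,n+J$ tends to zero.

Now start from $(x,y)$ with $y<(1-\epsilon)x$. Since $G(k)/k\to2$, the next
values, until a restart, are $y+j(y-x)+o(x)$ for $j\leq J$. The error is $o(x)$
in probability as $x\to\infty$, uniformly in $y$. For
$J=\lceil1/\epsilon\rceil+1$, a restart within $J$ steps therefore has
probability tending to one. Together with the previous paragraph, this proves
the second claim, and the first follows.
\end{proof}

\begin{theorem}\label{thm:extinction}
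Let $0<p\leq3/4$. For every finitely supported stimulus, the total number of
spikes $\sum_iu(i)$ is almost surely finite.
\end{theorem}

\begin{proof}
Fix $K>\ell$ and put $w=0$ on $[K,\infty)$. For $i=K,K-1,\dots,\ell+1$, define
\[
w(i-1):=G_i(w(i))-w(i+1)
\]
if this is nonnegative. Otherwise redefine $w$ to be zero on $[i-1,\infty)$.
After either operation, $w$ has finite support and \eqref{eq:stable} holds at
every site $j\geq i$.

The final pair $(x,y)=(w(\ell+1),w(\ell))$ has the law of
$(x_{K-\ell},y_{K-\ell})$ and is independent of $G_1,\dots,G_\ell$. By
Lemma~\ref{lem:null}, as $K\to\infty$ we have $y\to\infty$ in probability, and
$x\leq(1+\frac1{2\ell})y$ with probability tending to one. Continue with
\[
w(i-1):=G_i(w(i)-m_i)-w(i+1),\qquad i=\ell,\dots,1.
\]
Since $G_i(k)/k\to2$, with probability tending to one all these values are
defined and
\[
w(\ell-j)=y+j(y-x)+o(y)\geq y/3,\qquad0\leq j\leq\ell.
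\]
On this event $w$ is finite, finitely supported and stable on the infinite
chain. Hence $u\leq w$ and $\sum_iu(i)<\infty$. Letting $K\to\infty$ completes
the proof.
\end{proof}

\section{Ignition for \texorpdfstring{$p>3/4$}{p greater than 3/4}}\label{sec:ignition}

In this section $p>3/4$, and $L_i$ is the limit of the martingale $M_i$. Put
\[
\beta:=1-\alpha,\qquad\kappa:=\frac\alpha\beta,\qquad
\zeta:=\frac3{2\beta}>3,\qquad\delta_1:=\frac{2\alpha-1}4.
\]
Fix any $\epsilon>0$ with $\epsilon\leq\min\{1/10,\delta_0\}$ and
$(3\kappa+3)\epsilon<\delta_1$. The scale $n$ is always a sufficiently large
power of two, and
\[
r:=\lfloor n^{1-\epsilon}\rfloor,\qquad U:=r^\zeta,\qquad\Lambda:=\log n.
\]
Note that $U\geq n$, $U^\beta=r^{3/2}$ and $U^\alpha\sqrt r=U/r$.

For a finite least stable function $w$, write $N_i=w(i-1)+w(i+1)$ and
$\mu_i=M_i(N_i)$. Equality in \eqref{eq:stable} becomes
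\begin{equation}\label{eq:laplace}
\Delta w(i):=N_i-2w(i)=-2m_i-\gamma_{N_i}\mu_i,\qquad1\leq i\leq K.
\end{equation}
We call $w$ \emph{$n$-regular} if, for every interval $I\subset[1,8n\wedge K]$,
\begin{equation}\label{eq:regular}
\Bigl|\sum_{i\in I}L_i\Bigr|\leq\Lambda\sqrt{|I|},\qquad
\Bigl|\sum_{i\in I}(L_i-\mu_i)\Bigr|
\leq\Lambda\sqrt{|I|}\,\bigl(1+\min_{i\in I}N_i\bigr)^{1/2-\alpha}.
\end{equation}
In that case $|\sum_{i\in I}\mu_i|\leq2\Lambda\sqrt{|I|}$.

\begin{lemma}\label{lem:regular}
Uniformly in $k$, $m$ and $K\leq\infty$, the probability that the least stable
function is finite and not $n$-regular is at most $Cn^2e^{-c\Lambda^2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:subg} and independence, the first inequality in \eqref{eq:regular}
fails for a given $I$ with probability at most $2e^{-c\Lambda^2}$.

For the second, let $K<\infty$ and fix a function $f$. Condition on the first
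$n_i=f(i-1)+f(i+1)$ signs at each site. By Lemma~\ref{lem:least}(iii), they
determine whether $w=f$. The variables $L_i-M_i(n_i)$ are conditionally
independent. By \eqref{eq:subg}, they are conditionally sub-Gaussian with
variance parameters at most $C(1+n_i)^{1-2\alpha}$. Given $w=f$, the second
inequality thus fails for a given $I$ with probability at most
$2e^{-c\Lambda^2}$. Now sum over $f$ and $I$.

If $K=\infty$ and $w$ is finite, then by Lemma~\ref{lem:least}(ii) it agrees on
$[0,8n+1]$ with the least stable function of every sufficiently large finite
length. Fatou's lemma gives the same bound.
\end{proof}

Until the end of Lemma~\ref{lem:nodip}, we take $w=w_k^K$ with $K\geq8n$, so
that $m=0$. We first show that $w$ cannot be steep where it is small.

\begin{lemma}\label{lem:slope}
There is a constant $C_1$ with the following property. Let $w$ be $n$-regular,
let $1\leq x\leq4n$ satisfy $w(x)\leq5^\zeta U$, and let $\sigma\in\{-1,1\}$. If
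$\sigma=-1$ or $w(1)<U/r$, then
\[
w(x+\sigma)-w(x)\leq C_1\Lambda U/r.
\]
\end{lemma}

\begin{proof}
At a site $i\leq8n$ with $w(i)\leq5^\zeta U$, equation \eqref{eq:laplace} gives
$N_i\leq2w(i)+2\Lambda\gamma_{N_i}$, and hence $N_i\leq CU$.

Put $x_j=x-\sigma j$ and $d_j=w(x_{j-1})-w(x_j)$, so that we must bound $d_0$.
While $x_j\geq1$, equation \eqref{eq:laplace} reads
\[
d_{j+1}=d_j+\gamma_{N_{x_j}}\mu_{x_j}.
\]
Suppose that $j\leq r$, $x_j\geq1$ and $d_0,\dots,d_j>0$. Then
$N_{x_0},\dots,N_{x_j}\leq CU$, and $N_{x_0},\dots,N_{x_{j-1}}$ is decreasing.
Summation by parts, with the last term bounded separately, gives
\[
|d_{j+1}-d_0|\leq C_2\Lambda U^\alpha\sqrt r=C_2\Lambda U/r.
\]
Take $C_1=C_2+1$ and suppose that $d_0>C_1\Lambda U/r$. By induction,
$d_j>\Lambda U/r$ up to and including the first $j$ with $j=r$ or $x_j=0$. In
the first case $w(x_r)\leq5^\zeta U-\Lambda U<0$. In the second, $\sigma=1$ and
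$w(1)\geq d_j>U/r$. Both are impossible.
\end{proof}

We next pass to the variable $w^\beta$. This substitution is a classical way to
obtain comparison principles for sublinear equations whose coefficient changes
sign; see \cite{BPT}.

\begin{lemma}\label{lem:change}
Let $z_{j-1},z_j>0$ and
\begin{equation}\label{eq:a}
z_{j+1}=2z_j-z_{j-1}-a_jz_j^\alpha.
\end{equation}
Write $y_j=z_j^\beta$ and $\dot y_j=y_j-y_{j-1}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $z_{j+1}>0$, then $\dot y_{j+1}\leq\dot y_j-\beta a_j$.
\item If $y_j\geq r^{3/2}$, $|\dot y_j|\leq\Lambda^3\sqrt n$ and
$|a_j|\leq3\Lambda$, then $z_{j+1}>0$ and
\[
\dot y_{j+1}=\dot y_j-\beta a_j-\kappa\,\dot y_j^2/y_j+O(n^{-3/4}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\dot y_j/y_j$ and $a=a_j/y_j$. Division of \eqref{eq:a} by $z_j$ gives
\[
z_{j+1}/z_j=2-a-(1-t)^{1/\beta}.
\]
When positive, the left side equals $(1+\dot y_{j+1}/y_j)^{1/\beta}$.
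Bernoulli's inequality, applied to both powers, proves (i).

In (ii), $t$ and $a$ tend to zero with $1/n$, so the right side is positive.
Raising it to the power $\beta$ and expanding gives
\[
\dot y_{j+1}/y_j=t-\beta a-\kappa t^2+O(|t|^3+|ta|+a^2).
\]
Since $y_j\geq cn^{27/20}$, the error multiplied by $y_j$ is $O(n^{-3/4})$.
\end{proof}

A \emph{dip at scale $n$} is a pair $(x,\sigma)$, with $1\leq x\leq4n$,
$\sigma\in\{-1,1\}$ and $x+\sigma n\geq1$, such that
\[
w(x)\leq5^\zeta U\qquad\text{and}\qquad
w(x+\sigma j)\geq U\quad\text{for }1\leq j\leq n.
\]
If $\sigma=1$, we require in addition that $w(1)<U/r$.

\begin{lemma}\label{lem:nodip}
There is an event $\mathcal B_n$, depending only on $(L_i)$, with
$\PP(\mathcal B_n)\leq Cn^{-c}$, such that outside $\mathcal B_n$ an $n$-regular
$w$ has no dip at scale $n$.
\end{lemma}

\begin{proof}
Let $w$ be $n$-regular, let $(x,\sigma)$ be a dip, and put
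$z_j=w(x+\sigma j)$ for $0\leq j\leq n$.

\emph{Step 1: bounds on the profile.} By Lemma~\ref{lem:slope}, we have
$z_0\geq U/2$, $y_1\leq Cr^{3/2}$ and $\dot y_1\leq C\Lambda\sqrt r$.

Let $1\leq j<n$ and $i=x+\sigma j$. Then $N_i\geq F_i(N_i)=z_j\geq U$ and
$|N_i-2z_j|\leq2\Lambda\gamma_{N_i}$. It follows that
$\gamma_{N_i}=z_j^\alpha(1+O(\Lambda r^{-3/2}))$. Thus \eqref{eq:a} holds with
$a_j=\mu_i+O(\Lambda^2r^{-3/2})$. By \eqref{eq:regular} and
$U^{1/2-\alpha}\leq n^{-2\delta_1}$, every interval $I\subset[1,n-1]$ satisfies
\begin{equation}\label{eq:aL}
\Bigl|\sum_{j\in I}a_j\Bigr|\leq3\Lambda\sqrt{|I|},\qquad
\Bigl|\sum_{j\in I}(a_j-L_{x+\sigma j})\Bigr|\leq n^{1/2-\delta_1}.
\end{equation}
Lemma~\ref{lem:change}(i) now gives
\begin{equation}\label{eq:upper}
\dot y_j\leq C\Lambda(r\vee j)^{1/2},\qquad y_j\leq C\Lambda(r\vee j)^{3/2}.
\end{equation}
It also gives $0<y_n\leq y_j+(n-j)(\dot y_j+3\Lambda\sqrt n)$. Hence
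$|\dot y_j|\leq C\Lambda\sqrt n$ for $j\leq3n/4$.

\emph{Step 2: comparison with a Markov chain.} Choose $j_0\in[1,r]$ such that
$r$ divides $x+\sigma j_0$. Let $(Z_j)$ solve \eqref{eq:a} for $j\geq j_0$, with
$L_{x+\sigma j}$ in place of $a_j$. In terms of $Y_j=Z_j^\beta$, its initial
data are
\[
Y_{j_0}=\Lambda^2r^{3/2},\qquad\dot Y_{j_0}=\Lambda^2r^{1/2}.
\]
We claim that $Z_j>0$ and $W_j:=\dot Y_j-\dot y_j\geq0$ for
$j_0\leq j\leq j_0+n/2$. By \eqref{eq:upper}, $Y_{j_0}\geq y_{j_0}$ and
$W_{j_0}\geq\sqrt r$.

Suppose that the claim holds up to $J<j_0+n/2$. By Step 1,
Lemma~\ref{lem:change}(i) and \eqref{eq:regular}, for $j_0\leq j\leq J$,
\begin{equation}\label{eq:Y}
r^{3/2}\leq y_j\leq Y_j\leq C\Lambda^2n^{3/2},\qquad
|\dot Y_j|\leq C\Lambda^2\sqrt n.
\end{equation}
So Lemma~\ref{lem:change}(ii) applies to both sequences, and $Z_{J+1}>0$. With
$\rho_j=\dot Y_j/Y_j$,
\[
\frac{\dot Y_j^2}{Y_j}-\frac{\dot y_j^2}{y_j}
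\leq\frac{\dot Y_j^2-\dot y_j^2}{Y_j}\leq2\rho_jW_j.
\]
Consequently,
\[
W_{j+1}\geq(1-2\kappa\rho_j)W_j+e_j,\qquad
e_j=\beta(a_j-L_{x+\sigma j})+O(n^{-3/4}).
\]
By \eqref{eq:aL} and $\delta_1<1/4$, all partial sums of the $e_j$ are
$O(n^{1/2-\delta_1})$.

Put $\Pi_j=\prod_{i=j_0}^j(1-2\kappa\rho_i)^{-1}$. By \eqref{eq:Y}, we have
$\sum|\rho_j|\leq C\Lambda^2n^{3\epsilon/2}$ and $\sum\rho_j^2=o(1)$. Since
$1-\rho_j=Y_{j-1}/Y_j$, it follows that
\[
0<\Pi_j\leq C(Y_j/Y_{j_0-1})^{2\kappa}\leq Cn^{3\kappa\epsilon},\qquad
\sum_{j_0<j\leq J}|\Pi_j-\Pi_{j-1}|\leq C\Lambda^2n^{(3\kappa+3/2)\epsilon}.
\]
Summation by parts and the choice of $\epsilon$ give
\[
\Pi_JW_{J+1}\geq W_{j_0}+\sum_{j=j_0}^J\Pi_je_j
\geq\sqrt r-C\Lambda^2n^{1/2-\delta_1+(3\kappa+3/2)\epsilon}>0.
\]
This proves the claim, and \eqref{eq:Y} holds up to $j_0+n/2$.

\emph{Step 3: a union bound.} The sequence $(Z_j)$ follows \eqref{eq:rec} in
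case (B). By \eqref{eq:Y}, for $n/2$ steps it satisfies $Z_j\geq U$ and
\[
|\xi|\asymp|\dot Y_j|\,Y_j^{-1/3}\leq C\Lambda^2n^{\epsilon/2}
\leq\psi(Z_j)^{\delta_0}.
\]
Thus it stays in $\Omega_1$. Its initial state is deterministic, with
$|\xi|\leq C\Lambda^{4/3}$ and $\tau\leq C\Lambda^{4/3}r$. Given $(L_i)$, the
whole sequence is determined by its starting site $x+\sigma j_0$ and its
direction $\sigma$.

Let $\mathcal B_n$ be the event that, for some multiple of $r$ in $[1,8n]$ and
some direction, the sequence so defined uses only sites of $\N$ and stays in
$\Omega_1$ for $n/2$ steps. For a fixed site and direction,
Proposition~\ref{prop:B} applies. Since $\theta>1$,
\[
\PP(\mathcal B_n)\leq C\Lambda^C\,\frac nr\Bigl(\frac rn\Bigr)^\theta\leq Cn^{-c}.
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:driven}
There are constants $c,C$ such that, for every $k\geq1$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
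\item for $8k\leq K<\infty$, with probability at least $1-Ck^{-c}$ we have
$w_k^K(i)>i^{\zeta(1-\epsilon)}$ for all $k\leq i\leq K/4$;
\item $\PP(w_k^\infty\text{ is finite})\leq Ck^{-c}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $k$ is large. Let $w=w_k^K$ with $8k\leq K\leq\infty$, and
let $n_0$ be the largest power of two with $n_0^{2\zeta}\leq k$. By
Lemmas~\ref{lem:regular} and~\ref{lem:nodip}, outside an event of probability
$Ck^{-c}$ the following holds: if $w$ is finite, then it is $n$-regular and has
no dip at any scale $n_0\leq n\leq K/8$. Assume that $w$ is finite and has this
property.

Let $V=\max_{[0,8n_0]}w\geq k$, so that $V^\beta\geq n_0^3$. By
\eqref{eq:laplace}, $|\Delta w|\leq CV^\alpha\log n_0$ in the interior of this
interval. So $w$ differs from the linear interpolation of its endpoint values by
at most $Cn_0^2V^\alpha\log n_0=o(V)$. One endpoint value is therefore
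$(1-o(1))V$, and the other is nonnegative. Hence
\[
w\geq V/10>(2n_0)^\zeta\qquad\text{on }[n_0,2n_0].
\]
Suppose that there is a first $x\in[n_0,K/4]$ with
$w(x)\leq x^{\zeta(1-\epsilon)}$. Then $x>2n_0$. Choose the scale $n$ with
$2n\leq x<4n$; it satisfies $n_0\leq n\leq K/8$. We have $w(x)\leq5^\zeta U$,
and $w\geq U$ on $[x-n,x-1]$ by the minimality of $x$. Thus $(x,-1)$ is a dip,
which is excluded. This proves (i).

If $K=\infty$, the same argument gives $w(i)>i^{\zeta(1-\epsilon)}$ for all
$i\geq n_0$. Take a scale $n\geq n_0$ so large that $w(1)<U/r$. The last site $x$
with $w(x)<U$ satisfies $1\leq x<n$, and $(x,1)$ is a dip. This contradiction
proves (ii).
\end{proof}

We write $u\equiv\infty$ for the event of ignition, on which every neuron spikes
infinitely often.

\begin{theorem}\label{thm:ignition}
Let $3/4<p<1$. There are constants $c,C>0$, depending only on $p$, such that for
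every nonzero finitely supported stimulus $m$,
\[
\PP(u\equiv\infty)\geq\max\Bigl\{c,\ 1-C\bigl(\max_im_i\bigr)^{-c}\Bigr\}.
\]
Moreover, almost surely either $u\equiv\infty$ or $\sum_iu(i)<\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal G_j$ be the $\sigma$-field generated by $S_1,\dots,S_j$. Let
$\mathcal I(j,k)$ be the event that the function $w_k^\infty$ built from the
shifted walks $S_{j+1},S_{j+2},\dots$ is infinite. This event is independent of
$\mathcal G_j$, and by Proposition~\ref{prop:driven} it has probability at least
$1-Ck^{-c}$.

If $u(j)\geq k$, then $u(j+\cdot)$ is stable for the shifted problem. On
$\mathcal I(j,k)$ we then have $u\equiv\infty$, by Lemma~\ref{lem:least}(ii).
Taking $k=m_j=\max_im_i$ gives the second lower bound.

Next let $j\geq\ell$. If $u^j(j)=0$, then $u^j$ is stable on the infinite chain,
so $u(j)=0$. Hence $\{u(j)\geq1\}=\{u^j(j)\geq1\}\in\mathcal G_j$. Fix $k$ such
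that $\PP(\mathcal I(j,k))\geq1/2$. Suppose that $u(j)\geq1$ and that the first
$k$ signs at both $j+1$ and $j+2$ are positive. Then
\[
u(j+1)\geq\min\{k,1+u(j+2)\},\qquad u(j+2)\geq\min\{k,u(j+1)\},
\]
which forces $u(j+2)\geq k$. The event $\mathcal I(j+2,k)$ is independent of
these conditions. Therefore
\[
\PP(u\equiv\infty\mid\mathcal G_j)\geq c\,\mathbf 1_{\{u(j)\geq1\}}.
\]
For $j=\ell$ this is the first lower bound. By L\'evy's zero--one law, it also
shows that $u\equiv\infty$ almost surely on the event that infinitely many
neurons spike. If only finitely many neurons spike, then $\sum_iu(i)<\infty$ by
Lemma~\ref{lem:least}(ii).
\end{proof}

\begin{remark}
On the event of ignition, $S_t^i/N_t^i\to0$ for every $i$, so every sign law
\eqref{eq:rule} converges to the fair one. If the sign laws are frozen at this
limit, the avalanche is dominated by a critical Galton--Watson process and dies
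out. Freezing the memory at its limit thus predicts the wrong phase for all
$3/4<p<1$.
\end{remark}

\section{Avalanche size in finite chains}\label{sec:size}

Let $\Sigma_K=\sum_{i\leq K}u^K(i)$ be the total number of spikes in the chain
cut after $K$ neurons. All these chains use the same Elephant walks. In this
section constants may depend on the stimulus.

\begin{theorem}\label{thm:size}
Let $3/4<p<1$ and fix a nonzero finitely supported stimulus. Conditionally on
ignition of the infinite chain,
\[
\frac{\log\Sigma_K}{\log K}\longrightarrow1+\zeta=\frac{7-4p}{4-4p}
\qquad\text{in probability as }K\to\infty.
\]
\end{theorem}

\begin{proof}
Fix $k$. On the event of ignition, $u^K(\ell)\geq k$ for all large $K$. Then
$u^K(\ell+\cdot)$ dominates the function $w_k^{K-\ell}$ built from the shifted
walks. Proposition~\ref{prop:driven}(i) gives
\[
\limsup_{K\to\infty}
\PP\bigl(u\equiv\infty,\ \Sigma_K<K^{1+\zeta(1-2\epsilon)}\bigr)\leq Ck^{-c}.
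\]
Since $k$ is arbitrarily large and $\epsilon$ is arbitrarily small, the lower
bound follows.

For the upper bound, let $w=u^K$ and $V=\sum_{i=0}^K|w(i+1)-w(i)|$. Then
$w(i)\leq V$, $N_i\leq V$ and $\sum_i|N_{i+1}-N_i|\leq2V$. The sequence
$(\gamma_N)_{N\geq0}$ is increasing and concave, so
\[
|\gamma_{N'}-\gamma_N|\leq C(1+N)^{\alpha-1}|N'-N|.
\]
Since $w(i)\leq m_i+N_i$, the sequence $w(i)\gamma_{N_i}$ has maximum and total
variation at most $CV^{1+\alpha}$.

Apply Lemma~\ref{lem:regular} with $K\leq n<2K$. With probability tending to
one, all partial sums of the $\mu_i$ are $O(\sqrt K\log K)$. Multiply
\eqref{eq:laplace} by $-w(i)$ and sum by parts. Together with the
Cauchy--Schwarz inequality, this gives
\begin{align*}
\frac{V^2}{K+1}\leq\sum_{i=0}^K\bigl(w(i+1)-w(i)\bigr)^2
&=\sum_{i=1}^K\bigl(2m_iw(i)+w(i)\gamma_{N_i}\mu_i\bigr)\\
&\leq CV^{1+\alpha}\sqrt K\log K.
\end{align*}
Hence $V^\beta\leq CK^{3/2}\log K$, and
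$\Sigma_K\leq KV\leq CK^{1+\zeta}(\log K)^{1/\beta}$.
\end{proof}

\section{Replica networks with reset to zero}\label{sec:replica}

Let neuron $i\in\N$ have $R_i\geq1$ replicas. Each replica has a potential
$x\geq0$, which decays according to $\dot x=-\lambda x$, with $\lambda\geq0$. It
spikes at rate $x$ and is then reset to zero.

When a replica of $i$ spikes, one uniformly chosen replica of each neighbour $j$
receives an input. The sign is drawn by \eqref{eq:rule} from a pair $(N^j,S^j)$
common to all replicas of $j$, and this pair is then updated. The potential of
the target becomes $x+1$ for a positive sign and $(x-\nu)_+$ for a negative
sign, where $\nu\geq0$ is the inhibitory amplitude.

This is the replica construction of \cite[Section 7]{P} without spontaneous
firing, with the common memory evolving instead of frozen. We allow $R_i$ to
depend on $i$, and, as in \cite{NPS}, every replica label is a possible target.

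Initially the memory is empty, $m_i\leq R_i$ replicas of $i$ have potential one,
and the others have potential zero. The total potential is again dominated by a
Yule process. Let $\widetilde u(i)$ count the spikes of all replicas of $i$, and
put $\widetilde u(0)=0$ and $\widetilde\Sigma=\sum_i\widetilde u(i)$.

\begin{theorem}\label{thm:replica}
Let $0<p<1$ and let $m$ be nonzero and finitely supported.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $p\leq3/4$, then $\widetilde\Sigma<\infty$ almost surely, for all
$(R_i)$, $\lambda$ and $\nu$.
\item If $R_i=2^i$ and $\lambda=\nu=0$, then $\PP(\widetilde\Sigma=\infty)>0$ if
and only if $p>3/4$.
\item If $R_i=R$ for all $i$, $\lambda=0$ and $\nu\geq0$, then as $R\to\infty$
the variable $\widetilde\Sigma$ converges in law on $\N\cup\{\infty\}$ to
$\sum_iu(i)$. In particular, it is tight on $\N$ if and only if $p\leq3/4$.
\end{enumerate}
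\end{theorem}

\begin{proof}
We use the same walks $S_i$ as for the chain. Every spike of a replica of $i$
uses up an initial charge or an excitatory input received since its last reset.
The first-time argument in Lemma~\ref{lem:least}(i) therefore gives
$\widetilde u\leq u$. Theorem~\ref{thm:extinction} proves (i).

In (iii), the numbers of charged replicas evolve exactly as $X_t$ until an input
hits a charged replica. During the first $J$ spikes this happens with
probability at most $2J(J+\sum_im_i)/R$. This proves the convergence, and the
last claim follows from Theorems~\ref{thm:extinction} and~\ref{thm:ignition}.

It remains to prove survival in (ii) for $p>3/4$. Sample in advance, for each
$i$, the sequence of targets of its successive inputs. Let
$B_i=\lfloor2^{i/3}\rfloor$, and let $\mathcal C_i$ be the event that the first
$B_i$ targets are distinct. Then $\PP(\mathcal C_i)\geq1-2^{-i/3}$. Since
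$\lambda=\nu=0$, every replica that is excited spikes later. Thus, on
$\mathcal C_i$,
\begin{equation}\label{eq:cap}
\widetilde u(i)\geq
F_i\bigl(\min\{B_i,\ \widetilde u(i-1)+\widetilde u(i+1)\}\bigr).
\end{equation}

For $J>\ell+1$ define two events. On $\mathcal E$, for every $i\leq J$, the
event $\mathcal C_i$ holds and the first $B_i$ signs at $i$ are positive. On
$\mathcal E'$, the events $\mathcal C_i$ and $\{F_i(B_i)\geq B_i/3\}$ hold for
all $i>J$, and $\mathcal I(i,\lceil B_i/3\rceil)$ holds for all $i\geq J$. Here
$\mathcal I$ is as in the proof of Theorem~\ref{thm:ignition}. The events
$\mathcal E$ and $\mathcal E'$ are independent, and $\PP(\mathcal E)>0$. By
\eqref{eq:tail} and Proposition~\ref{prop:driven}(ii), the failure probabilities
in the definition of $\mathcal E'$ are summable in $i$. Hence
$\PP(\mathcal E\cap\mathcal E')>0$ for large $J$.

On $\mathcal E$, inequality \eqref{eq:cap} gives $\widetilde u(i)\geq1$ for
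$\ell\leq i\leq J$. It then gives
\[
\widetilde u(J-1)\geq\min\{B_{J-1},1+\widetilde u(J)\},\qquad
\widetilde u(J)\geq\min\{B_J,\widetilde u(J-1)\}.
\]
Therefore $\widetilde u(J)\geq B_{J-1}\geq B_J/3$.

Suppose that $\mathcal E\cap\mathcal E'$ occurs and $\widetilde\Sigma<\infty$.
Let $i\geq J$ be the last site with $\widetilde u(i)\geq B_i/3$. For $j>i$ we
have $\widetilde u(j-1)+\widetilde u(j+1)<B_j$, since otherwise \eqref{eq:cap}
would give $\widetilde u(j)\geq B_j/3$. By \eqref{eq:cap} again,
$\widetilde u(i+\cdot)$ is a finite stable function for the shifted walks, with
boundary value $\lceil B_i/3\rceil$. This contradicts
$\mathcal I(i,\lceil B_i/3\rceil)$.
\end{proof}

\end{document}
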